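# DIMENSION-FREE RECOVERY OF JOINT DISTRIBUTIONS FROM MASKED MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution-matching imputation fits a model to the observed marginals and relies on that fit to determine the joint law. General guarantees for this step use complete rows, which are exponentially rare in wide tables. We prove that complete rows are unnecessary. Consider two spectrally independent laws with Lipschitz log-densities, on numerical, categorical or mixed columns. If their randomly masked marginals are within Wasserstein distance $\delta$ per coordinate, then the joint laws are within $C(\log(1/\delta))^{-1/(1+\eta)}$ per coordinate, where $\eta$ is the spectral independence constant. This holds at every positive observation rate, needs no graph, and is uniform in the dimension. A logarithmic modulus is unavoidable, and no modulus exists if one law lacks spectral independence. The proof rests on a monotonicity formula in the observation rate. As a consequence, this nonparametric class can be learned to any fixed accuracy from polynomially many rows under an unknown, arbitrarily complex sequential missing-at-random mechanism, even when a small constant fraction of the cells is corrupted.

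## 1 INTRODUCTION

An imputer is trained on fragments of rows and asked to produce whole rows. Marginal Optimal Transport (MOT; Anonymous, 2027) trains on fragments by minimising the average Wasserstein distance $\mathrm{MW}$ between model and data marginals. It identifies the joint law when the patterns are the maximal cliques of a chordal graph on which both laws are Markov. Its imputation bound involves the inverse of the smallest pattern probability and an unquantified inversion modulus.

The most common benchmark falls outside that theorem. Each of $d$ entries is observed independently with probability $\rho$, and the complete pattern only bounds the joint error by $\rho^{-d}\,\mathrm{MW}$. Three obstacles stand in the way of a useful guarantee. (1) Joint recovery is extrapolation. A sample of subexponential size contains no row with substantially more than $\rho d$ observed entries. (2) The comparison is nonlinear. Laws at a small constant distance per coordinate can be almost mutually singular, so neither is a perturbation of the other. (3) The mask may depend on the data. If that dependence is unknown and arbitrarily complex, its propensities cannot be estimated.

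This paper addresses all three. (1) We prove a dimension-free inequality between the joint and marginal Wasserstein distances, and show that its logarithmic form is necessary. (2) We show that the difference between the two laws' conditional densities evolves as a martingale plus a bounded linear drift as entries are revealed, and we prove a monotonicity formula for such evolutions. (3) Because the inequality tolerates errors of constant size, it gives a sample bound polynomial in $d$ for a likelihood estimator that uses no propensities.

## 2 RELATED WORK

### 2.1 Optimal Transport

Muzellec et al. (2020) introduced transport losses for imputation, and MOT applies them pattern by pattern. Polyanskiy & Wu (2016) showed that Wasserstein distance controls relative entropy when log-densities are Lipschitz. We use their observation on the observed marginals. Our transport lemma uses the variance-conservation argument of Chen & Eldan (2022).

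### 2.2 Distribution Learning

Spectral independence is due to Anari et al. (2020). Log-convexity arguments that tolerate bounded perturbations go back to Agmon & Nirenberg (1967). Klartag & Putterman (2023) proved monotonicity of Rayleigh quotients along the heat flow of a log-concave law, and Bizeul & Klartag (2026) built on it to obtain polynomial approximation rates.

Two recent papers are closest to our method. Baliga (2026) compares two laws along the heat flow, assuming bounded curvature and bounded covariance under Gaussian tilts, and shows that matching moments forces them to be close. Chandrasekaran et al. (2026) treat erasures for a single law on the Boolean cube satisfying pinned Poincaré inequalities, and show that functions orthogonal to low degrees decay. The drift-free case of our Theorem 2 is closely related to their estimate, and we claim no novelty for that case. What we add is the comparison of two laws under erasures, on general column spaces, from an error that need not vanish with $d$.

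### 2.3 Missing value imputation

Bora et al. (2018) recover general discrete laws from masked samples at a cost exponential in $d$. Goel et al. (2019) treat the parametric Ising family. Chérief-Abdellatif & Näf (2026) and Zou et al. (2026) obtain nonparametric rates for data missing at random (MAR) under a positivity condition on complete rows. Basteri et al. (2026) also assume that complete rows have positive probability. They leave open whether matching marginals controls the joint law under other assumptions, and Theorem 1 answers this for a large class. Robins & Ritov (1997) explain why an unrestricted data law and an unrestricted unknown mechanism together cause a curse of dimensionality.

## 3 RECOVERY FROM MASKED MARGINALS

Let $d\ge2$. Column $j$ takes values in a compact metric space $(\mathcal X_j,c_j)$ of diameter at most one, with a reference probability measure $\nu_j$. Numerical columns use $[0,1]$ with Lebesgue measure. Categorical columns use the discrete metric and the uniform measure. Laws $P,Q$ have densities $p,q$ with respect to $\bigotimes_j\nu_j$.

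For an observed set $\Lambda\subseteq[d]$, write $P_\Lambda$ for the marginal and $p_j(\cdot\mid x_\Lambda)$ for the conditional density of column $j\notin\Lambda$. Let $\mathrm W_\Lambda$ be the 1-Wasserstein distance for the Gower cost $\sum_{j\in\Lambda}c_j$. A *rate-$t$ mask* contains each column independently with probability $t$. The symbol $\mathbb E_t$ averages over such a mask $\Lambda$ and an independent row $X\sim P$.

### 3.1 Marginal Wasserstein Loss

**Definition 1 (Per-Coordinate Losses).**
$$\mathrm{MW}_t(P,Q)=\tfrac1d\,\mathbb E_t\mathrm W_\Lambda(P_\Lambda,Q_\Lambda),\qquad \mathrm{KL}_t(P,Q)=\tfrac1d\,\mathbb E_t\mathrm{KL}(P_\Lambda\|Q_\Lambda),$$
$$h(t)=\frac1{(1-t)d}\,\mathbb E_t\sum_{j\notin\Lambda}\big\|p_j(\cdot\mid X_\Lambda)-q_j(\cdot\mid X_\Lambda)\big\|_{L^2(\nu_j)}^2 .$$
The joint distance is $\mathrm W=\mathrm{MW}_1\le1$.

Here $\mathrm{MW}_t$ is the MOT objective of order one. The function $h(t)$ bounds the excess risk per missing entry when $Q$ is used to impute data from $P$. Risk means squared error on numerical columns and Brier score on categorical ones.

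### 3.2 Identifiability

**Assumption 1 (Lipschitz Log-Density).** $|\log p(x)-\log p(y)|\le B\sum_jc_j(x_j,y_j)$ for all $x,y$.

**Assumption 2 (Spectral Independence).** For every $\Lambda$, every $x_\Lambda$ and all square-integrable $f_j$,
$$\mathrm{Var}_P\Big(\sum_{j\notin\Lambda}f_j(X_j)\,\Big|\,x_\Lambda\Big)\le(1+\eta)\sum_{j\notin\Lambda}\mathrm{Var}_P\big(f_j(X_j)\mid x_\Lambda\big).\tag{1}$$

For $B>0$ and $\eta\ge0$, let $\mathcal C(B,\eta)$ be the class of laws satisfying both assumptions. It prescribes no graph and no bound on the order of interactions.

Assumption 2 holds whenever chained equations with the true conditionals relax in a bounded number of sweeps for every pattern. Indeed, applying the Poincaré inequality $\mathrm{Var}\,G\le(1+\eta)\sum_j\mathbb E\,\mathrm{Var}(G\mid X_{-j})$ under each conditional law to additive $G$ gives (1); see Anari et al. (2024). Examples include laws satisfying Dobrushin's condition (Wu, 2006) and Ising models whose interaction matrix has spectral diameter below one (Eldan et al., 2022).

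**Theorem 1 (Dimension-Free Marginal Stability).** *Let $P,Q\in\mathcal C(B,\eta)$ and $\rho\in(0,1]$. Then $\mathrm{KL}_\rho(P,Q)\le2B\,\mathrm{MW}_\rho(P,Q)$. Suppose that $\mathrm{KL}_\rho(P,Q)\le\delta$ for some $\delta\in(0,1)$, and set*
$$\ell=\frac{\log(1/\delta)}{\log(4e/\rho)}.$$
*Then, with constants depending only on their subscripts,*
$$\mathrm W(P,Q)\le C_\eta\,e^{3B}\,\ell^{-1/(1+\eta)},\tag{2}$$
$$h(t)\le C_{B,\eta}\exp\Big(-\ell\,\big(\tfrac{1-t}2\big)^{1+\eta}\Big)\qquad\text{for all }t\in(0,1).\tag{3}$$

Inequality (3) is a power of $\delta$. A model that fits rows with 10% of their entries observed therefore also imputes rows with 90% observed, with a bound independent of $d$.

**Corollary 1 (Completed Rows).** *In the setting of Theorem 1, let $R^\Lambda$ be the law of a row with $X_\Lambda\sim P_\Lambda$ and the remaining entries drawn from $Q(\cdot\mid X_\Lambda)$. Then $\mathbb E_\rho\mathrm W(R^\Lambda,P)\le C_{B,\eta}\,\ell^{-1/(1+\eta)}$.*

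Assumption 1 can be exchanged for a stronger form of Assumption 2.

**Corollary 2 (Structural Zeros).** *Let every column be categorical with at most $L$ values. Suppose that (1) with $\Lambda=\emptyset$ holds for every reweighting of $P$ and of $Q$ by a positive product $\prod_jw_j(x_j)$. If $\mathrm{MW}_\rho(P,Q)\le\delta\in(0,1)$, then $\mathrm W(P,Q)\le C_{L,\eta}\,\ell^{-1/(4+4\eta)}$, with $\ell$ as above.*

The supports may differ. The corollary also covers the Ising models above with arbitrary fields and unbounded row sums.

### 3.3 Limits of Recovery

**Proposition 1 (The Modulus Is Logarithmic).** *Let $a\in(0,1)$, let $k$ divide $d$, and let $P$ be uniform on $\{\pm1\}^d$. There is $Q\in\mathcal C(\log\frac{1+a}{1-a},a)$ with $\mathrm W(P,Q)=a/(2k)$ and $\mathrm{MW}_\rho(P,Q)=\rho^ka/(2k)$. In particular,*
$$\mathrm W(P,Q)\ge\frac a2\cdot\frac{\log(1/\rho)}{\log(1/\mathrm{MW}_\rho(P,Q))}.$$

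Thus no dimension-free Hölder bound holds for the joint law. When $P$ is a product law, our proof gives (2) with exponent one, which is sharp.

**Proposition 2 (Both Laws Must Be Spectrally Independent).** *For each $\rho<1$ there are $B,c>0$ with the following property. For all large $d$ and $P$ uniform on $\{\pm1\}^d$, some $Q$ satisfying Assumption 1 has $\mathrm{MW}_\rho(P,Q)\le e^{-cd}$ and $\mathrm W(P,Q)\ge c$.*

### 3.4 Monotonicity in the Observation Rate

An *adapted family* assigns to each $\Lambda$ a square-integrable function $F_\Lambda$ of $X_\Lambda$, with values in a fixed separable real Hilbert space. Its drift is
$$(\mathsf UF)_\Lambda=\sum_{j\notin\Lambda}\big(\mathbb E_P[F_{\Lambda\cup j}\mid X_\Lambda]-F_\Lambda\big).$$

**Theorem 2 (Frequency Monotonicity).** *Let $P$ satisfy Assumption 2. Let $F$ be a nonzero adapted family with $|(\mathsf UF)_\Lambda|\le\kappa|F_\Lambda|$ for all $\Lambda$, and put $H(t)=\mathbb E_t|F_\Lambda|^2$. There is a function $\omega\ge0$ on $(0,1)$ such that*
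$$\frac{\omega(t)}{(1-t)^\eta}\ \text{ is nondecreasing},\qquad\Big|\frac{H'(t)}{H(t)}-\frac{\omega(t)}t\Big|\le\frac{\kappa^2+2\kappa}{1-t}.$$

For independent columns, a pure interaction of order $k$ has $H(t)\propto t^k$, so $\omega$ measures an effective order. A discrepancy that is tiny at one rate and large at a higher rate must have high order. By monotonicity it keeps growing, which is impossible for a difference of bounded densities. This is the mechanism behind Theorem 1.

### 3.5 Estimation under Unknown Missingness

**Assumption 3 (MAR with Entrywise Overlap).** For some $0<\rho\le\rho^+\le1$, the observed set can be coupled with latent sets $\Lambda^-\subseteq\Lambda\subseteq\Lambda^+$ as follows. Given any $X=x$, the sets $\Lambda^-$ and $\Lambda^+$ are masks of rates $\rho$ and $\rho^+$. The joint probability $\pi(\Lambda^-,\Lambda,\Lambda^+\mid x)$ depends on $x$ only through $x_\Lambda$.

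The main example is sequential missingness, in the spirit of Robins & Gill (1997). Visit each column once, in a possibly adaptive order. Reveal column $j$ with probability $\pi_j\in[\rho,\rho^+]$, an arbitrary measurable function of everything revealed so far. To verify the assumption, take independent uniform variables $U_j$ and set
$$\Lambda^-=\{j:U_j\le\rho\},\qquad\Lambda=\{j:U_j\le\pi_j\},\qquad\Lambda^+=\{j:U_j\le\rho^+\}.$$
Taking $\rho^+=1$ permits fully observed columns that drive the masks of the others.

Suppose that, for some $L\ge2$ and every $r\in(0,1]$, each column splits into at most $L/r$ Borel sets of diameter at most $r$. This covers numerical columns and categorical columns with at most $L$ values.

**Algorithm 1 (Marginal Likelihood Sieve).** Input: incomplete rows $(\Lambda_i,x_{i,\Lambda_i})_{i\le n}$ and an order $k$.

1. Partition each column at resolution $r=d^{-k}/(2k)$.
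2. Give each law in $\mathcal C(B,\eta)$ a signature: the cell probabilities of all its marginals on at most $k$ columns, rounded down to multiples of $r(r/L)^k$.
3. Form a finite set $\mathcal N_k$ containing one law for each signature that occurs.
4. Return $\widehat Q\in\arg\max_{Q\in\mathcal N_k}\sum_i\log q_{\Lambda_i}(x_{i,\Lambda_i})$.

**Theorem 3 (Polynomial Sample Bound).** *There are constants $C_1,C_2$, depending only on $B,\eta,\rho,\rho^+$, such that the following holds for $\varepsilon,\beta\in(0,1)$. Set $m=C_1\varepsilon^{-(1+\eta)}$. Take $k=\lceil m\rceil$ if $\rho^+<1$, and $k=\lceil e^m\rceil$ if $\rho^+=1$. Draw*
$$n\ge(Ld)^{C_2k^2}\log(2/\beta)$$
*independent incomplete rows from any $P\in\mathcal C(B,\eta)$, under any unknown mechanism satisfying Assumption 3. Let an adversary then change, hide or fill in at most $e^{-m}nd$ cells. With probability at least $1-\beta$, Algorithm 1 returns $\widehat Q$ with $\mathrm W(P,\widehat Q)\le\varepsilon$.*

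The adversary may use the hidden values. The theorem therefore also bounds sensitivity to non-random missingness, with a tolerance independent of $d$. All proofs are in the appendix.

## 4 CONCLUSION

For spectrally independent laws with Lipschitz log-densities, masked marginals determine the joint law stably, at every observation rate and uniformly in the dimension. The same inequality removes complete rows and propensity models from the finite-sample guarantee.

Several questions remain open. The best exponent in (2) lies between $1/(1+\eta)$ and $1$. We do not know whether Assumption 2 alone suffices for categorical data. Theorem 3 does not cover every MAR mechanism, and Algorithm 1 is not computationally efficient.

## REFERENCES

S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

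N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.

Anonymous. Marginal optimal transport for missing value imputation. Submitted to *ICLR*, 2027.

K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.

A. Basteri, C. Ciliberto, and A. Rudi. Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767, 2026.

P. Bizeul and B. Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.

A. Bora, E. Price, and A. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.

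G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

B.-E. Chérief-Abdellatif and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449, 2026.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022.

S. Goel, D. Kane, and A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.

B. Muzellec, J. Josse, C. Boyer, and M. Cuturi. Missing data imputation using optimal transport. *ICML*, 2020.

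Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

J. Robins and R. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.*, 1997.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 2006.

Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

## A PRELIMINARY

**Masks.** Write $\mathbb E^j$ and $\mathbb E^{jl}$ for expectation over $X\sim P$ and a rate-$t$ mask $A$ on $[d]\setminus\{j\}$ and $[d]\setminus\{j,l\}$ respectively. Differentiating the mask probabilities gives Russo's formula,
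$$\frac{\mathrm d}{\mathrm dt}\mathbb E_tG_\Lambda=\sum_j\mathbb E^j[G_{A\cup j}-G_A]=\frac1{1-t}\,\mathbb E_t\sum_{j\notin\Lambda}(G_{\Lambda\cup j}-G_\Lambda).\tag{4}$$

**Dual form of Assumption 2.** Under each conditional law, every square-integrable $G$ satisfies
$$\sum_j\mathrm{Var}\big(\mathbb E[G\mid X_j]\big)\le(1+\eta)\,\mathrm{Var}\,G,\tag{5}$$
where the sum runs over the free columns. To see this, put $g_j=\mathbb E[G\mid X_j]$ and $S=\sum_j\mathrm{Var}\,g_j$. Then $S=\mathrm{Cov}(G,\sum_jg_j)\le\sqrt{(1+\eta)S\,\mathrm{Var}\,G}$. Inequality (1) also extends to Hilbert-valued $f_j$, by summing over an orthonormal basis.

**Consequences of Assumption 1.** Integrating out columns shows that each $\log p_\Lambda$ is $B$-Lipschitz. Each $p_j(\cdot\mid x_\Lambda)$ integrates to one and its logarithm has oscillation at most $B$. Hence
$$e^{-B}\le p_j(\cdot\mid x_\Lambda)\le e^B.\tag{6}$$

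Let both laws satisfy Assumption 1, and abbreviate their conditional densities to $p_j,q_j$. Then $\|p_j-q_j\|^2\le\|p_j\|^2+\|q_j\|^2\le2e^B$, so $h\le2e^B$. Moreover,
$$\frac{\|p_j-q_j\|^2}{4e^B}\le\int(\sqrt{p_j}-\sqrt{q_j})^2\,\mathrm d\nu_j\le\mathrm{KL}(p_j\|q_j)\le\chi_j^2:=\int\frac{(p_j-q_j)^2}{q_j}\,\mathrm d\nu_j\le e^B\|p_j-q_j\|^2.$$
The chain rule for relative entropy and (4) now give
$$\frac{h(t)}{4e^B}\le\frac{\mathrm d}{\mathrm dt}\mathrm{KL}_t(P,Q)\le e^Bh(t).\tag{7}$$

## B PROOFS

### B.1 Proof of Theorem 2 (Frequency Monotonicity)

*Proof.* Every pattern has positive probability, so $H>0$ on $(0,1)$. Put $\lambda=t/(1-t)$ and $\Delta_jF_A=F_{A\cup j}-F_A$. Define
$$(\mathsf DF)_\Lambda=\sum_{j\in\Lambda}\Delta_jF_{\Lambda\setminus j},\qquad\mathcal E(t)=t\sum_j\mathbb E^j|\Delta_jF_A|^2=\lambda\,\mathbb E_t\sum_{j\notin\Lambda}|\Delta_jF_\Lambda|^2.$$
Write $(F,G)_t=\mathbb E_t\langle F_\Lambda,G_\Lambda\rangle$, with norm $\|\cdot\|_t$. Both $H$ and $\mathcal E$ are polynomials in $t$.

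**(i) First-order identities.** Conditioning on whether $j\in\Lambda$ gives
$$(F,\mathsf DF)_t=t\sum_j\mathbb E^j\langle F_{A\cup j},\Delta_jF_A\rangle,\qquad(F,\lambda\mathsf UF)_t=t\sum_j\mathbb E^j\langle F_A,\Delta_jF_A\rangle.$$
Taking the difference and the sum, and using (4), we obtain
$$\mathcal E=(F,\mathsf DF-\lambda\mathsf UF)_t,\qquad tH'=(F,\mathsf DF+\lambda\mathsf UF)_t.\tag{8}$$

**(ii) Second-order identity.** For an ordered pair $j\ne l$ outside $A$, put
$$a=\Delta_jF_A,\qquad b=\Delta_lF_A,\qquad c=F_{A\cup\{j,l\}}-F_{A\cup j}-F_{A\cup l}+F_A.$$
Then $\Delta_jF_{A\cup l}=a+c$ and $\Delta_lF_{A\cup j}=b+c$. Apply (4) to each term of $\mathcal E$ and symmetrise in $j,l$:
$$t\mathcal E'=\mathcal E+t^2\sum_{j\ne l}\mathbb E^{jl}\big[|a+c|^2-|a|^2\big]=\mathcal E+t^2\sum_{j\ne l}\mathbb E^{jl}\big[\langle a+b,c\rangle+|c|^2\big].$$
Expanding the square gives $\|\mathsf DF\|_t^2=\mathcal E+t^2\sum_{j\ne l}\mathbb E^{jl}\langle a+c,b+c\rangle$. The two expressions differ only in the terms $\langle a,b\rangle$, so
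$$t\mathcal E'=\|\mathsf DF\|_t^2-\lambda^2\,\mathbb E_t\sum_{\substack{j,l\notin\Lambda\\j\ne l}}\langle\Delta_jF_\Lambda,\Delta_lF_\Lambda\rangle.\tag{9}$$

**(iii) Spectral independence.** Condition on $(\Lambda,X_\Lambda)$. Each $\xi_j=\Delta_jF_\Lambda$ is then a function of $X_j$ alone, and $\sum_j\xi_j$ has mean $(\mathsf UF)_\Lambda$. By (1),
$$\mathbb E\Big|\sum_j\xi_j\Big|^2\le|(\mathsf UF)_\Lambda|^2+(1+\eta)\sum_j\mathbb E|\xi_j|^2.$$
Removing the diagonal terms and substituting in (9) yields
$$t\mathcal E'\ge\|\mathsf DF\|_t^2-\lambda^2\kappa^2H-\eta\lambda\mathcal E.\tag{10}$$

**(iv) Monotonicity.** By (8) and Cauchy–Schwarz,
$$\mathcal E\cdot tH'=(F,\mathsf DF)_t^2-(F,\lambda\mathsf UF)_t^2\le H\,\|\mathsf DF\|_t^2.$$
Together with (10), this shows that $N=\mathcal E/H$ satisfies $tN'\ge-\eta\lambda N-\kappa^2\lambda^2$. Set $\omega=N+\kappa^2\lambda$. Since $\lambda'=(1-t)^{-2}\ge\lambda^2/t$, we get $\omega'\ge-\eta\omega/(1-t)$, which is the first claim. Finally, (8) gives
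$$\frac{H'}H=\frac\omega t-\frac{\kappa^2}{1-t}+\frac{2(F,\mathsf UF)_t}{(1-t)H}.$$
The second claim follows from $|(F,\mathsf UF)_t|\le\kappa H$. □

### B.2 A Three-Circles Inequality for Two Laws

**Lemma 1 (Propagation of Smallness).** *Let $P\ne Q$ belong to $\mathcal C(B,\eta)$. Put $K=(1+(1+\eta)e^B)^2$ and $\gamma(t)=\log(2e^B/h(t))\ge0$. For $r\in(0,\frac12]$ and $t\in(0,1)$,*
$$\gamma(t)+K\ge\Big(\frac{1-t}2\Big)^{1+\eta}\frac{\gamma(r)}{\log(e/r)}.$$

*Proof.* **(i) The drift is bounded.** Define $F_\Lambda\in\bigoplus_iL^2(\nu_i)$ to have component $p_i(\cdot\mid X_\Lambda)-q_i(\cdot\mid X_\Lambda)$ for $i\notin\Lambda$, and component zero for $i\in\Lambda$. This family is nonzero, and $H(t)=(1-t)\,d\,h(t)$.

Fix $x_\Lambda$ and put $w_j=p_j/q_j-1$. For $i\notin\Lambda$, we compute the $i$-th component of $\mathsf UF$ at a point $y\in\mathcal X_i$.

- Revealing $j=i$ contributes $-(p_i-q_i)(y)=-q_i(y)w_i(y)$.
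- Revealing $j\ne i$ leaves the $P$-conditional density unchanged on average. The $Q$-conditional density is unchanged on average if $X_j$ is drawn from $q_j$, but $X_j$ is drawn from $p_j$. The contribution is therefore
$$-\int q_i(y\mid x_\Lambda,z)\,(p_j-q_j)(z)\,\mathrm d\nu_j(z)=-q_i(y)\,\mathbb E_Q[w_j(X_j)\mid x_\Lambda,X_i=y].$$

The component is thus $-q_i(y)\,\mathbb E_Q[S\mid x_\Lambda,X_i=y]$, where $S=\sum_{j\notin\Lambda}w_j(X_j)$ is centred under $Q(\cdot\mid x_\Lambda)$. Applying (6), (5) and (1) to $Q$ gives
$$|(\mathsf UF)_\Lambda|^2\le e^B(1+\eta)\,\mathrm{Var}_Q(S\mid x_\Lambda)\le e^B(1+\eta)^2\sum_{j\notin\Lambda}\chi_j^2\le e^{2B}(1+\eta)^2|F_\Lambda|^2.$$
Theorem 2 applies with $\kappa=(1+\eta)e^B$. Since $h'/h=H'/H+1/(1-t)$,
$$\big|\gamma'(t)+\omega(t)/t\big|\le K/(1-t).\tag{11}$$

**(ii) Boundedness limits the frequency.** Put $u=1-t$. On $[t,t+u/2]$, monotonicity gives $\omega\ge2^{-\eta}\omega(t)$. Integrating (11) over this interval and using $\gamma\ge0$,
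$$\gamma(t)\ge\gamma(t)-\gamma(t+u/2)\ge2^{-1-\eta}u\,\omega(t)-K\log2.$$
Hence $\omega(t)\le2^{1+\eta}(\gamma(t)+K)/u$.

**(iii) Comparison with rate $r$.** Suppose $t\ge r$. On $[r,t]$, monotonicity gives $\omega\le u^{-\eta}\omega(t)$. By (11) and step (ii),
$$\gamma(r)\le\gamma(t)+K\log\frac1u+u^{-\eta}\omega(t)\log\frac1r\le\Big(\frac2u\Big)^{1+\eta}(\gamma(t)+K)\Big(1+\log\frac1r\Big).$$
If $t<r$, then (11) and $\omega\ge0$ give $\gamma(r)\le\gamma(t)+K\log2$, which also implies the claim. □

### B.3 From Conditional Densities to Transport

**Lemma 2 (Transport Bound).** *Let $P,Q$ satisfy Assumption 1, and let $Q$ satisfy Assumption 2. For $s\in(0,1)$,*
$$\mathrm W(P,Q)\le2s+2\sqrt{(1+\eta)e^B}\int_0^{1-s}\Big(\frac{1-t}s\Big)^{\eta/2}\sqrt{h(t)}\,\mathrm dt.$$

*Proof.* By Kantorovich duality it suffices to bound $(\mathbb E_Pf-\mathbb E_Qf)/d$ for $f$ that is 1-Lipschitz in the Gower cost. Fix a default row $x^\circ$ and put $f_A(x)=f(x_A,x^\circ_{-A})$. Then $|f_{A\cup j}-f_A|\le1$.

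**(i) Interpolation.** For $t\in[0,1-s]$, put $b=1-s/(1-t)$ and let $R$ be a rate-$b$ mask on $[d]\setminus A$. Define
$$G_{t,A}=\mathbb E_Rf_{A\cup R},\qquad V_{t,A}(x_A)=\mathbb E_Q[G_{t,A}\mid x_A],\qquad v(t)=\mathbb E_tV_{t,\Lambda}(X_\Lambda).$$
The values $v(0)$ and $v(1-s)$ are the means of $f_\Lambda$ for a rate-$(1-s)$ mask, under $Q$ and under $P$ respectively. Therefore
$$\mathbb E_Pf-\mathbb E_Qf\le2sd+v(1-s)-v(0).\tag{12}$$

Since $b'=-(1-b)/(1-t)$, Russo's formula gives
$$\partial_tG_{t,A}=-\frac1{1-t}\sum_{j\notin A}(G_{t,A\cup j}-G_{t,A}).$$
Take the conditional expectation under $Q$ and add the term (4) coming from the law of $\Lambda$. This gives
$$v'(t)=\frac1{1-t}\,\mathbb E_t\sum_{j\notin\Lambda}\int V_{t,\Lambda\cup j}(X_\Lambda,y)\,(p_j-q_j)(y)\,\mathrm d\nu_j(y).\tag{13}$$

**(ii) Variance of the smoothed function.** Fix $A$ and $x_A$, and work under $Q(\cdot\mid x_A)$. Put $G=G_{t,A}$ and $m=d-|A|$. Let $\sigma(z)=\mathbb E\,\mathrm{Var}(G\mid R,X_R)$ for a rate-$z$ mask $R$ on the free columns. By (4) and (5),
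$$\sigma'(z)=-\frac1{1-z}\,\mathbb E\sum_{j\notin A\cup R}\mathrm{Var}\big(\mathbb E[G\mid X_R,X_j]\,\big|\,X_R\big)\ge-\frac{1+\eta}{1-z}\,\sigma(z).$$
So $\mathrm{Var}\,G=\sigma(0)\le(1-b)^{-1-\eta}\sigma(b)$.

At $z=b$, the variable $f_{A\cup R}(X)$ is a function of $(R,X_R)$ whose mean over $R$ is $G(X)$. The Efron–Stein inequality for the bits of $R$ gives
$$\sigma(b)\le\mathbb E(G-f_{A\cup R})^2\le b(1-b)m.$$
Hence $\mathrm{Var}\,G\le(1-b)^{-\eta}m$.

**(iii) Conclusion.** The function $V_{t,A\cup j}(x_A,y)$ differs by at most one from $g_j(y)=\mathbb E_Q[G\mid x_A,X_j=y]$. So the $j$-th integral in (13) is at most $(1+\sqrt{\mathrm{Var}\,g_j})\,\chi_j$. By (5), step (ii) and Cauchy–Schwarz, the sum of these integrals is at most
$$2\Big((1+\eta)(1-b)^{-\eta}\,m\sum_{j\notin A}\chi_j^2\Big)^{1/2}.$$
We have $\mathbb E_tm=(1-t)d$ and $\mathbb E_t\sum_{j\notin\Lambda}\chi_j^2\le e^B(1-t)\,d\,h(t)$. Another application of Cauchy–Schwarz gives
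$$v'(t)\le2d\,\big((1+\eta)e^B(1-b)^{-\eta}h(t)\big)^{1/2}.$$
Integrate and use (12). □

### B.4 Proof of Theorem 1 (Dimension-Free Marginal Stability)

*Proof.* We may assume $P\ne Q$.

**(i) Entropy of the observed marginals.** The function $\log(p_\Lambda/q_\Lambda)$ is $2B$-Lipschitz and has nonpositive mean under $Q_\Lambda$. Hence
$$\mathrm{KL}(P_\Lambda\|Q_\Lambda)\le(\mathbb E_P-\mathbb E_Q)\log\frac{p_\Lambda}{q_\Lambda}\le2B\,\mathrm W_\Lambda(P_\Lambda,Q_\Lambda).$$
Averaging over $\Lambda$ proves the first assertion.

**(ii) Extrapolation.** By (7), $\int_{\rho/4}^{\rho/2}h\le4e^B\delta$. So some $r\in[\rho/4,\rho/2]$ has $\gamma(r)\ge\log(1/\delta)-\log(8/\rho)$. Since $\gamma(r)\ge0$ and $8<4e$,
$$\frac{\gamma(r)}{\log(e/r)}\ge\frac{\gamma(r)}{\log(4e/\rho)}\ge\ell-1.$$
Lemma 1 yields
$$\gamma(t)\ge\ell\Big(\frac{1-t}2\Big)^{1+\eta}-(K+1),\tag{14}$$
which is (3).

**(iii) The joint law.** Put $s=2((K+1)/\ell)^{1/(1+\eta)}$, so that $s\le C_\eta e^{2B}\ell^{-1/(1+\eta)}$. If $s\ge1$, then (2) follows from $\mathrm W\le1$. Otherwise, (14) and $\gamma\ge\gamma/(K+1)$ give
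$$h(t)\le2e^{B+1}\exp\Big(-\big(\tfrac{1-t}s\big)^{1+\eta}\Big).$$
Lemma 2 with the substitution $z=(1-t)/s$ then gives
$$\mathrm W(P,Q)\le2s+2\sqrt{2e(1+\eta)}\;e^Bs\int_1^\infty z^{\eta/2}e^{-z/2}\,\mathrm dz\le C_\eta e^Bs.$$
This proves (2). □

**Remark.** The exponent comes only from Theorem 2, which is applied to $P$. The spectral independence constant of $Q$ enters through $\kappa$ and the convergent integral above. So if $P$ satisfies (1) with $\eta_0\in[0,\eta]$, then (2) holds with exponent $1/(1+\eta_0)$. Product laws have $\eta_0=0$.

### B.5 Proof of Corollary 1 (Completed Rows)

*Proof.* We may assume $\ell>1$. The density $q\,p_\Lambda/q_\Lambda$ of $R^\Lambda$ has a $3B$-Lipschitz logarithm, and $\mathrm{KL}(R^\Lambda\|Q)=\mathrm{KL}(P_\Lambda\|Q_\Lambda)$. Apply Lemma 2 and (7) to the pair $(R^\Lambda,Q)$, with $3B$ in place of $B$. Cauchy–Schwarz in $t$ and $\Lambda$ gives
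$$\mathbb E_\rho\mathrm W(R^\Lambda,Q)\le2s+C_{B,\eta}\,s^{-\eta/2}\sqrt\delta.$$
Take $s=\ell^{-1/(1+\eta)}$ and use $\delta\le e^{-\ell}$. The triangle inequality and (2) finish the proof. □

### B.6 Proof of Corollary 2 (Structural Zeros)

*Proof.* We may assume that $\ell$ exceeds a constant depending on $L$. Put $\epsilon=\ell^{-1/(4+4\eta)}$. Obtain $Y$ from $X$ by independently replacing each entry with a uniform value, with probability $\epsilon$. Call the resulting laws $P^\epsilon$ and $Q^\epsilon$.

The likelihood ratios of this noise are at most $L/\epsilon$, so both laws satisfy Assumption 1 with $B=\log(L/\epsilon)$. Given $Y_\Lambda$, the law of $X$ is a positive product reweighting. Under this conditioning, with sums over $j\notin\Lambda$,
$$\mathrm{Var}\sum_jf_j(Y_j)=\sum_j\mathbb E\,\mathrm{Var}(f_j(Y_j)\mid X_j)+\mathrm{Var}\sum_j\mathbb E[f_j(Y_j)\mid X_j]\le(1+\eta)\sum_j\mathrm{Var}f_j(Y_j).$$
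Thus $P^\epsilon,Q^\epsilon\in\mathcal C(B,\eta)$.

Applying the same noise to both sides of a coupling shows that $\mathrm{MW}_\rho(P^\epsilon,Q^\epsilon)\le\delta$. For large $\ell$ we have $2B\le e^{\ell/2}\le\delta^{-1/2}$, so Theorem 1 applies with $\sqrt\delta$ in place of $\delta$. Consequently
$$\mathrm W(P,Q)\le2\epsilon+C_\eta(L/\epsilon)^3(\ell/2)^{-1/(1+\eta)}\le C_{L,\eta}\,\epsilon.\qquad\square$$

### B.7 Proof of Proposition 1 (The Modulus Is Logarithmic)

*Proof.* Under $Q$, let the columns form independent blocks of size $k$, each with density $1+a\prod_jx_j$. Flipping one bit changes the log-density by $\log\frac{1+a}{1-a}$.

After any conditioning, the free bits of a block are pairwise independent unless exactly two remain. Those two have correlation $\pm a$. So (1) holds with $\eta=a$.

A full block has total variation distance $a/2$ from uniform, which bounds its transport cost from below. Flipping the first bit of a uniform block of negative parity with probability $a$ attains that cost. Every proper marginal of a block is uniform. Transport costs add over independent blocks, and a block is fully observed with probability $\rho^k$. Both formulas follow, and they imply $\log(1/\mathrm{MW}_\rho)\ge k\log(1/\rho)$. □

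### B.8 Proof of Proposition 2 (Both Laws Must Be Spectrally Independent)

*Proof.* We use a standard random-coding argument. Fix $R\in(\rho,1)$, and let $Q_0$ be the empirical law of $N=\lceil2^{Rd}\rceil$ independent uniform points.

By Cauchy–Schwarz, the expected total variation distance of its $\Lambda$-marginal from uniform is at most $\sqrt{2^{|\Lambda|}/N}$. The event $|\Lambda|>(\rho+R)d/2$ has exponentially small probability. Hence some realisation satisfies $\mathrm{MW}_\rho(P,Q_0)\le e^{-cd}$.

Choose $a\in(0,\frac12)$ with binary entropy below $1-R$. The Hamming balls of radius $ad$ about the $N$ points cover a vanishing fraction of the cube. So $\mathrm W(P,Q_0)\ge a/2$ for large $d$.

Obtain $Q$ from $Q_0$ by flipping each bit independently with probability $a/4$. This noise preserves $P$ and does not increase $\mathrm{MW}_\rho$. It gives Assumption 1 with $B=\log(4/a)$, and it leaves $\mathrm W(P,Q)\ge a/4$. □

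### B.9 Proof of Theorem 3 (Polynomial Sample Bound)

*Proof.* Constants $c,C>0$ depend only on $B,\eta,\rho,\rho^+$. For $Q\in\mathcal C(B,\eta)$, put
$$u_A=\log\frac{p_A(X_A)}{q_A(X_A)},\qquad J(Q)=\frac1d\,\mathbb E_Pu_\Lambda,$$
where $\Lambda$ follows the unknown mechanism.

**(i) Removing the mechanism.** We claim that
$$\mathrm{KL}_\rho(P,Q)\le J(Q)\le\mathrm{KL}_{\rho^+}(P,Q).\tag{15}$$
Let $(A,A')$ be $(\Lambda^-,\Lambda)$ or $(\Lambda,\Lambda^+)$, and let $\mathbb E_Q$ refer to the same mechanism applied to $X\sim Q$. For fixed values of the three masks, both $\pi$ and $u_A$ are functions of $x_{A'}$. A change of density therefore gives
$$\mathbb E_Pe^{u_A-u_{A'}}=\mathbb E_Qe^{u_A}.$$
The right side equals one. For $A=\Lambda^-$, this holds because $\Lambda^-$ is independent of $X$. For $A=\Lambda$, it follows by changing the density back to $P$, since $\pi$ is a function of $x_\Lambda$. Jensen's inequality gives $\mathbb E_Pu_A\le\mathbb E_Pu_{A'}$, which is (15).

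**(ii) Size and accuracy of the sieve.** A signature has at most $(1+dL/r)^k$ entries, and each takes at most $1+r^{-1}(L/r)^k$ values. Since $1/r\le d^{2k}$,
$$\log|\mathcal N_k|\le(Ld)^{Ck^2}.$$

Let $Q^\circ\in\mathcal N_k$ share the signature of $P$. For $|S|\le k$, the cell distributions of $P_S$ and $Q^\circ_S$ are within $r$ in total variation. Coupling the cells gives $\mathrm W_S(P_S,Q_S^\circ)\le2kr=d^{-k}$.

A mask of rate $d^{-2}$ has more than $k$ elements with probability at most $d^{-k-1}$. Hence $\mathrm{MW}_{d^{-2}}(P,Q^\circ)\le2d^{-k-1}\le d^{-k}$.

Once $2^{k/2}\ge2B$, Theorem 1 applies at rate $d^{-2}$ with $\delta=d^{-k/2}$, for which $\ell\ge k/12$. If $\rho^+<1$, we use (3) and (7). If $\rho^+=1$, we use (2) and $\mathrm{KL}_1\le2B\,\mathrm W$. With (15), these give
$$J(Q^\circ)\le\begin{cases}Ce^{-ck},&\rho^+<1,\\ Ck^{-1/(1+\eta)},&\rho^+=1.\end{cases}$$
By the choice of $k$, we have $J(Q^\circ)\le Ce^{-cm}$ in both cases.

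**(iii) Sampling and corruption.** By (6), $|u_\Lambda|/d\le2B$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\beta$, for every $Q\in\mathcal N_k$, the uncorrupted empirical mean of $u_\Lambda/d$ is within
$$\tau=4B\sqrt{\frac{\log(2|\mathcal N_k|/\beta)}{2n}}$$
of $J(Q)$. Since $k\ge m$, a sufficiently large $C_2$ ensures $\tau\le e^{-m}$.

Changing, hiding or filling in one cell changes $u_\Lambda$ by at most $2B$, by Assumption 1 and (6). The adversary therefore moves each empirical mean by at most $2Be^{-m}$. The output $\widehat Q$ minimises the corrupted empirical mean, so
$$\mathrm{KL}_\rho(P,\widehat Q)\le J(\widehat Q)\le J(Q^\circ)+2\tau+4Be^{-m}\le Ce^{-cm}.$$

**(iv) Joint recovery.** For large $C_1$, the last bound is at most $e^{-cm/2}$. Theorem 1 at rate $\rho$ gives
$$\mathrm W(P,\widehat Q)\le Cm^{-1/(1+\eta)}=C\,C_1^{-1/(1+\eta)}\varepsilon.$$
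The constants $c,C$ do not depend on $C_1$, so a sufficiently large $C_1$ makes this at most $\varepsilon$. □
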